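# AN ITERATED LOGARITHM CRITERION FOR LINEAR STOCHASTIC APPROXIMATION IN HILBERT SPACE UNDER A PAIRWISE CONDITION OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

This paper starts from a theorem of M. Watanabe [13] on stochastic approximation with dependent observations. We ask what becomes of it in a Hilbert space when dependence is controlled only between two observations at a time.

The linear form of the Robbins–Monro method [11] estimates a slowly moving root $\theta_n$ from observations $Y_1,Y_2,\dots$ by

$$X_n=X_{n-1}-a_n\{A_n(Y_n)(X_{n-1}-\theta_n)+\Gamma_n(Y_n)\}.\tag{1.1}$$

In [13] the $A_n(Y_n)$ are accretive matrices with uniformly positive definite means, and $\|X_n-\theta_n\|\to0$ a.s. is proved under two conditions of dependence. Condition (C1) concerns the whole past and the whole future, while (C2) concerns only the pairs $(Y_m,Y_n)$. His earlier work in Hilbert space, described in [13, Section 1], has non-random operators $A_n$.

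Later theorems pass from a law of large numbers for the coefficients to the convergence of (1.1); see Györfi [5], Walk and Zsidó [12], Kouritzin [8], and Kouritzin and Sadeghi [9]. Since pairwise independence suffices for the strong law (Etemadi [4]), they suggest that (C1) is superfluous. However, they require averages of the operators to converge in operator norm. In infinite dimensions this can fail even for independent observations, as diagonal operators with independent entries $0$ or $1$ show. Zhang, Li, Chen and Long [14] treat general random operators in Hilbert space, with martingale difference errors and a persistence of excitation condition. None of these results decides whether (C2) is enough.

It turns out that the answer depends on the gains. Assume that $a_n$ is non-increasing, $\sum a_n=\infty$ and $\sum a_n^{4/3}<\infty$, and put $t_n=a_1+\dots+a_n$. Consider all problems in a separable Hilbert space which satisfy Watanabe's positivity, bias and drift conditions, have bounded second moments, and satisfy (C2). We prove that $\|X_n-\theta_n\|\to0$ a.s. in all these problems if and only if

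$$\liminf_{n\to\infty}\frac{t_n}{\log\log n}=0.\tag{1.2}$$

The same holds in all such problems with self-adjoint operators if and only if

$$\sum_{n\ge3}\frac{\log\log n}{t_n\,n\log n}=\infty.\tag{1.3}$$

The counterexamples have bounded operators, no additive noise and a fixed root. Their observations are identically distributed and $k$-wise independent for any prescribed $k$. In particular, the gain $1/n$ does not guarantee convergence, even for self-adjoint operators. For every gain sequence as above, the error still tends to zero weakly, and (C1) restores convergence in norm. To our knowledge, the criteria (1.2) and (1.3) are new.

The iterated logarithm has the following origin. An average of pairwise independent operators maps a non-random subspace of dimension $d$, up to a small error, into a non-random subspace of dimension about $d^2$. The error at step $n$ is therefore essentially confined to dimension $\exp(e^{Ct_n})$, and the law of large numbers acts on it when this is far below $n$.

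There are four sections. Section 2 contains the formulation and five lemmas, Section 3 the theorems and their proofs, and Section 4 two applications.

## 2. Formulation and Preliminaries

Let $H$ be a real separable Hilbert space and $\{Y_n\}$ a sequence of random vectors in $R^M$. Let $A_n(y)$ be bounded linear operators on $H$. The $H$-valued maps $y\mapsto A_n(y)x$ and $y\mapsto\Gamma_n(y)$ are assumed Borel. We write $A_n=A_n(Y_n)$, $\Gamma_n=\Gamma_n(Y_n)$ and $\bar A_nx=\mathrm E[A_nx]$. As in [13], put

$$\phi(\mathcal A',\mathcal A'')=\sup_{A\in\mathcal A''}\operatorname{ess\,sup}|\mathrm P(A\mid\mathcal A')-\mathrm P(A)|,\qquad \rho_n=\sup_m\phi(\sigma(Y_m),\sigma(Y_{m+n})),$$

and let $\rho_0=1$ and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$.

PROCEDURE. The vectors $X_0,\theta_1,\theta_2,\ldots\in H$ are non-random, $\theta_0=\theta_1$, and $X_n$ is given by (1.1).

ASSUMPTIONS.

(A) $\{a_n\}$ is positive and non-increasing, $\sum a_n=\infty$ and $\sum a_n^{4/3}<\infty$.

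(B1) $\sup_n\mathrm E\|A_n\|^2\le L^2<\infty$ and $\sup_n\mathrm E\|\Gamma_n\|^2<\infty$.

(B2) Almost surely $\langle A_nx,x\rangle\ge0$ for all $x$. For some $\alpha>0$, $\langle\bar A_nx,x\rangle\ge\alpha\|x\|^2$ for all $n$ and $x$.

(B3) $\|\mathrm E\Gamma_n\|\to0$ and $\|\theta_n-\theta_{n-1}\|/a_n\to0$.

(C1) $\limsup_n\phi(\mathcal F_n,\sigma(Y_m:m\ge n+n_*))<1$ for some positive integer $n_*$.

(C2) $\sum\rho_n^{1/2}<\infty$.

PROBLEM. For which gains satisfying (A) do (B1)–(B3) and (C2) imply $\|X_n-\theta_n\|\to0$ a.s.?

REMARK. Condition (A) is weaker than the conditions on the gains in [13]. Condition (B1) is stronger than the moment conditions there, which allow a slow growth with $n$.

In this section we assume (A), (B1)–(B3) and (C2). The letter $C$ denotes non-random constants and $K$ denotes a.s. finite random constants. Neither depends on the running indices. Put $\kappa=1+4\sum_{n\ge1}\rho_n^{1/2}$.

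LEMMA 2.1. (i) *If $\xi_n$ are centered, $\sigma(Y_n)$-measurable elements of $H$ or of $R$, then $\mathrm E\|\sum c_n\xi_n\|^2\le\kappa\sum c_n^2\,\mathrm E\|\xi_n\|^2$ for every finite sum.*

(ii) *Let $0\le F(y,y')\le g(y)h(y')$ with $g,h\ge0$, and let $Y_l'$ be a copy of $Y_l$ independent of $Y_n$. Then*

$$\mathrm EF(Y_n,Y_l)\le\mathrm EF(Y_n,Y_l')+\rho_{|n-l|}^{1/2}\{\mathrm Eg(Y_n)^2\,\mathrm Eh(Y_l)^2\}^{1/2}.$$

PROOF. For (i), apply Ibragimov's inequality [6], $|\mathrm{Cov}(\xi,\zeta)|\le2\phi(\sigma(\xi),\sigma(\zeta))^{1/2}(\mathrm E\xi^2\,\mathrm E\zeta^2)^{1/2}$, in each coordinate and use the Schwarz inequality.

For (ii), we may take $n\le l$. Let $\mu$ be the law of $Y_l$ and $\mu_y$ its conditional law given $Y_n=y$. For almost all $y$, the measure $(\mu_y-\mu)^+$ is at most $\mu_y$ and has mass at most $\rho_{l-n}$. Hence

$$\int F(y,\cdot)\,d(\mu_y-\mu)\le g(y)\,\rho_{l-n}^{1/2}\Big(\int h^2\,d\mu_y\Big)^{1/2}.$$

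Integrate in $y$ and use the Schwarz inequality. ∎

We divide the time axis into blocks $\Lambda_i=\{n:n_{i-1}<n\le n_i\}$. Let $n_0=0$, $t_0=0$ and $b_i=a_{n_{i-1}+1}$. Let $n_i$ be the least integer for which

$$\eta_i:=t_{n_i}-t_{n_{i-1}}\ge\max(b_i^{1/3},\,i^{-2/3}).$$

Then

$$\sum_{n\in\Lambda_i}a_n^2\le b_i\eta_i\le\eta_i^4,\qquad t_{n_i}\ge i^{1/3}.\tag{2.1}$$

Put $B_i=\sum_{\Lambda_i}a_nA_n$, $\bar B_i=\sum_{\Lambda_i}a_n\bar A_n$ and $\Pi_{m,n}=(I-a_nA_n)\cdots(I-a_{m+1}A_{m+1})$.

LEMMA 2.2. (i) $\sum\eta_i^2<\infty$.

(ii) *For non-random $u$, $\mathrm E\|(B_i-\bar B_i)u\|^2\le\kappa L^2b_i\eta_i\|u\|^2$. The same holds for $(B_i-\bar B_i)^*$.*

(iii) *Almost surely, $\|B_i\|\le2L\eta_i$ for large $i$, $\sup_{m\le n}\|\Pi_{m,n}\|\le K$, and*

$$\|\Pi_{m,n}-I\|\le K\eta_i\quad(n_{i-1}\le m\le n\le n_i),\qquad\|\Pi_{n_{i-1},n_i}-I+B_i\|\le K\eta_i^2.$$

PROOF. We have $\eta_i\le C\max(b_i^{1/3},i^{-2/3})$ and $b_{i+1}^{2/3}\le b_{i+1}^{1/3}\eta_i\le\sum_{\Lambda_i}a_n^{4/3}$. This gives (i). Part (ii) follows from Lemma 2.1(i).

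Put $G_i=\sum_{\Lambda_i}a_n\|A_n\|$. Then $\mathrm EG_i\le L\eta_i$ and $\operatorname{Var}G_i\le\kappa L^2\eta_i^4$. Hence $\mathrm P(G_i>2L\eta_i)\le\kappa\eta_i^2$, and a.s. $G_i\le2L\eta_i$ for large $i$. The last two norms in (iii) are at most $e^{G_i}-1$ and $e^{G_i}-1-G_i$. Finally, (B2) gives $\|I-a_nA_n\|^2\le1+a_n^2\|A_n\|^2$, and $\sum a_n^2\|A_n\|^2<\infty$ a.s. ∎

A *free trajectory* is a sequence $x_i=\Pi_{n_l,n_i}v$ $(i\ge l)$, where $l\ge0$ and $v\in H$. When one is fixed, $K$ may depend on it. By Lemma 2.2,

$$x_i=x_{i-1}-B_ix_{i-1}+\varepsilon_i,\qquad\|\varepsilon_i\|\le K\eta_i^2,\qquad\|x_i\|\le K.\tag{2.2}$$

Put $D_i=\langle B_ix_{i-1},x_{i-1}\rangle\ge0$. Then $\big|\|x_i\|^2-\|x_{i-1}\|^2+2D_i\big|\le K\eta_i^2$. Therefore

$$\sum D_i<\infty\qquad\text{and}\qquad\beta:=\lim\|x_i\|\ \text{ exists}.\tag{2.3}$$

LEMMA 2.3. *If almost surely every free trajectory tends to $0$ in norm (weakly), then $X_n-\theta_n\to0$ in norm (weakly) a.s.*

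PROOF. Define non-random vectors by $y_0=X_0-\theta_0$ and

$$y_n=(I-a_n\bar A_n)(y_{n-1}+\theta_{n-1}-\theta_n)-a_n\mathrm E\Gamma_n.$$

Since $\|I-a_n\bar A_n\|^2\le1-2\alpha a_n+L^2a_n^2$, we have $\|y_n\|\le(1-\alpha a_n/2)\|y_{n-1}\|+o(a_n)$. Thus $y_n\to0$.

The difference $z_n=X_n-\theta_n-y_n$ satisfies $z_0=0$ and $z_n=(I-a_nA_n)z_{n-1}+a_n\xi_n$, where

$$\xi_n=-(A_n-\bar A_n)(y_{n-1}+\theta_{n-1}-\theta_n)-(\Gamma_n-\mathrm E\Gamma_n).$$

The $\xi_n$ are centered, $\sigma(Y_n)$-measurable and bounded in mean square. Put $S_i=\sum_{\Lambda_i}a_n\xi_n$ and $G_i'=\sum_{\Lambda_i}a_n\|\xi_n\|$. Both $\mathrm E\|S_i\|$ and $\mathrm E(G_i')^2$ are at most $C\eta_i^2$. Hence $w_i=\sum_{\Lambda_i}a_n\Pi_{n,n_i}\xi_n$ satisfies

$$\sum\|w_i\|\le\sum(\|S_i\|+K\eta_iG_i')<\infty\qquad\text{a.s.}$$

Now $z_{n_i}=\sum_{l\le i}\Pi_{n_l,n_i}w_l$, which tends to $0$ in the required sense by dominated convergence. For $n\in\Lambda_i$ we have $\|z_n-z_{n_{i-1}}\|\le K(\eta_i+G_i')\to0$. ∎

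The next lemma is the main tool. It shows that the $B_i$ are nearly tridiagonal with respect to a non-random chain of subspaces.

LEMMA 2.4. *There are non-random subspaces $V_0\subset V_1\subset\cdots$ with dense union and with dimensions $d_j\le\exp(C2^j)$, for which the following holds. If $P_j$ is the orthogonal projection on $V_j$ and $Q_j=I-P_j$, then*

$$\delta_i:=\sup_{j:\,2^j\ge i}\max\big(\|Q_{j+1}B_iP_j\|,\ \|Q_{j+1}B_i^*P_j\|\big)$$

*satisfies $\mathrm E\delta_i\le C\eta_i^2$. In particular, $\sum\delta_i<\infty$ a.s.*

PROOF. Fix an orthonormal basis of $H$, and let its first vector span $V_0$. Given $V_j$, define for $i\le2^j$

$$\Sigma_{ij}=\eta_i^{-1}\sum_{n\in\Lambda_i}a_n\mathrm E[A_nP_jA_n^*].$$

This is a positive operator of trace at most $L^2d_j$, so its $s$-th eigenvalue is at most $L^2d_j/s$. Let $V_{j+1}$ be spanned by:

- $V_j$ and the next basis vector, if there is one;
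- the first $16^jd_j^2$ eigenvectors of each $\Sigma_{ij}$, $i\le2^j$;
- the corresponding eigenvectors obtained with $A_n^*$ in place of $A_n$.

Then $d_{j+1}\le4\cdot32^jd_j^2$, so $2^{-j}\log d_j$ is bounded. With $\|\cdot\|_2$ denoting the Hilbert–Schmidt norm,

$$\|Q_{j+1}\Sigma_{ij}Q_{j+1}\|_2^2\le\sum_{s>16^jd_j^2}L^4d_j^2s^{-2}\le L^416^{-j}.\tag{2.4}$$

Fix $i$, and put $F_{nl}(y,y')=\sup_{2^j\ge i}\|P_jA_n(y)^*Q_{j+1}A_l(y')P_j\|$. This is at most $\|A_n(y)\|\,\|A_l(y')\|$, and

$$\sup_{2^j\ge i}\|Q_{j+1}B_iP_j\|^2\le\sum_{n,l\in\Lambda_i}a_na_lF_{nl}(Y_n,Y_l).\tag{2.5}$$

For an independent copy $Y_l'$ we have

$$\mathrm E\|P_jA_n^*Q_{j+1}A_l(Y_l')P_j\|_2^2=\operatorname{tr}\big(Q_{j+1}\mathrm E[A_nP_jA_n^*]\,Q_{j+1}\mathrm E[A_lP_jA_l^*]\big).$$

Bound the supremum in $F_{nl}$ by the sum over $j$. The Schwarz inequality and (2.4) give

$$\sum_{n,l\in\Lambda_i}a_na_l\,\mathrm EF_{nl}(Y_n,Y_l')\le\eta_i^2\sum_{2^j\ge i}\|Q_{j+1}\Sigma_{ij}Q_{j+1}\|_2\le2L^2\eta_i^2i^{-2}\le2L^2\eta_i^4.$$

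By Lemma 2.1(ii), replacing $Y_l'$ by $Y_l$ adds at most $L^2\sum_{n,l\in\Lambda_i}a_na_l\rho_{|n-l|}^{1/2}\le\kappa L^2\eta_i^4$. So (2.5) has expectation at most $C\eta_i^4$. The argument for $B_i^*$ is the same. ∎

Write $[f,B]=fB-Bf$. The second part of the next lemma rests on the IMS localization identity (see [3]).

LEMMA 2.5. *Let $f=\sum c_jQ_j$ be a finite sum with $0\le c_j\le\lambda$ and $\sum c_j\le1$, and suppose $c_j=0$ unless $2^{j-1}\ge i$. Then*

$$\|[f,B_i]\|\le2\lambda\|B_i\|+4\delta_i.$$

*If $B_i$ is self-adjoint, then also*

$$\langle B_ifx,fx\rangle\le2\langle B_ix,x\rangle+(2\lambda^2\|B_i\|+8\delta_i)\|x\|^2.$$

PROOF. Put $B=B_i$ and $\Delta_j=P_j-P_{j-1}$. We have $[Q_j,B]=Q_jBP_j-P_jBQ_j$ and

$$Q_jBP_j=\Delta_{j+1}B\Delta_j+\Delta_{j+1}Q_jBP_{j-1}+Q_{j+1}BP_j.$$

If $c_j\ne0$, each of the last two terms has norm at most $\delta_i$. The same decomposition applies to $B^*$. Thus $[f,B]=S+S'$, where

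$$S=\sum c_j(\Delta_{j+1}B\Delta_j-\Delta_jB\Delta_{j+1}),\qquad\|S'\|\le4\delta_i.$$

The $\Delta_j$ are mutually orthogonal, so $\|S\|\le2\lambda\|B\|$. This proves the first assertion.

On the range of $\Delta_m$, the operator $f$ is the scalar $\sum_{j<m}c_j$. Hence $[f,S]=\sum c_j^2(\Delta_{j+1}B\Delta_j+\Delta_jB\Delta_{j+1})$, and

$$\|[f,[f,B]]\|\le2\lambda^2\|B\|+8\delta_i.$$

Let $g=(2I-f^2)^{1/2}$. The function $\sqrt2-\sqrt{2-s^2}$ is increasing and 1-Lipschitz on $[0,1]$, so $\sqrt2I-g=\sum c_j'Q_j$ with $0\le c_j'\le c_j$. The same bound therefore holds for $[g,[g,B]]$. The second assertion follows from $gBg\ge0$ and

$$fBf+gBg=2B-\tfrac12[f,[f,B]]-\tfrac12[g,[g,B]].\qquad∎$$

## 3. Main results

For $k\ge2$, a *counterexample of order $k$* is a problem in $H=\ell^2$ with the following properties.

- The $Y_n$ are uniformly distributed on $[0,1]$, and any $k$ of them are independent.
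- $A_n(y)=A(y)$ does not depend on $n$, $\sup_y\|A(y)\|<\infty$, and (B2) holds with $\alpha=1/2$.
- $\Gamma_n=0$ and $\theta_n=0$ for all $n$.
- For a suitable $X_0$, $\inf_n\|X_n\|>0$ a.s.

Such a problem satisfies (B1)–(B3) and (C2).

THEOREM 3.1. *Assume* (A).

(a) *If* (1.2) *holds, then* (B1)–(B3) *and* (C2) *imply $\|X_n-\theta_n\|\to0$ a.s.*

(b) *If* (1.2) *fails, there is a counterexample of order $k$ for every $k\ge2$.*

THEOREM 3.2. *Assume* (A).

(a) *If* (1.3) *holds and the $A_n$ are self-adjoint, then* (B1)–(B3) *and* (C2) *imply $\|X_n-\theta_n\|\to0$ a.s.*

(b) *If* (1.3) *fails, there is for every $k\ge2$ a counterexample of order $k$ with self-adjoint operators $0\le A(y)\le2I$.*

THEOREM 3.3. *Assume* (A), (B1)–(B3) *and* (C2). *Then $X_n-\theta_n\to0$ weakly a.s. If* (C1) *also holds, then $\|X_n-\theta_n\|\to0$ a.s.*

We first restate (1.3). For integers $R\ge0$ put

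$$N_R=\lceil\exp(e^{2R})\rceil,\qquad T_R=t_{N_R}.$$

The sum of $\log\log n/(n\log n)$ over $N_R<n\le N_{2R}$ is asymptotic to $6R^2$. Since $t_n$ increases, (1.3) is equivalent to

$$\sum_{R=1,2,4,8,\dots}R^2/T_R=\infty.\tag{3.1}$$

PROOF OF THEOREMS 3.1(a) AND 3.2(a). By Lemma 2.3, it is enough to show that a.s. $\beta=0$ for every free trajectory. Call $R$ *admissible* if $T_R\le R^3$. We prove three claims, outside a null set which does not depend on the trajectory.

(I) For all large admissible $R$ there are indices $i(R)\to\infty$ such that

$$i(R)\le2^R,\qquad t_{n_{i(R)}}\le T_R+3,\qquad\liminf_R\|Q_{2R}x_{i(R)}\|\ge c\beta,$$

where $c=(1+2\sqrt{L/\alpha})^{-1}$.

(II) If (1.2) holds, then $\beta=0$.

(III) If the $A_n$ are self-adjoint and (3.1) holds, then $\beta=0$.

PROOF OF (I). Let $J_R=\{i:T_R\le t_{n_{i-1}}\le T_R+3\}$, with $R$ large and admissible. Then $\sum_{J_R}\eta_i\ge1$. By (2.1), every $i\in J_R$ is at most $(R^3+3)^3+1\le2^R$.

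Condition (A) gives $a_n\le Cn^{-3/4}$. Hence $b_i/\eta_i\le b_i^{2/3}\le CN_R^{-1/2}$ for $i\in J_R$. Applying Lemma 2.2(ii) to an orthonormal basis of $V_{2R}$, we obtain

$$\mathrm P\big(\|(B_i-\bar B_i)P_{2R}\|>\alpha\eta_i/2\ \text{ for some }i\in J_R\big)\le C2^Rd_{2R}N_R^{-1/2}\le C2^R\exp(C4^R-e^{2R}/2).$$

This is summable in $R$. So a.s., for all large admissible $R$,

$$\langle B_ip,p\rangle\ge\tfrac12\alpha\eta_i\|p\|^2\qquad(i\in J_R,\ p\in V_{2R}).$$

Choose $i\in J_R$ with $D_i/\eta_i\le\sum_{s\in J_R}D_s$, and put $i(R)=i-1$. By (2.3), this ratio tends to $0$ as $R\to\infty$. Write $p=P_{2R}x_{i(R)}$ and $q=Q_{2R}x_{i(R)}$. Since $\langle B_ix,x\rangle^{1/2}$ is a seminorm in $x$,

$$(\alpha/2)^{1/2}\|p\|\le(D_i/\eta_i)^{1/2}+(2L)^{1/2}\|q\|.$$

Together with $\|p\|+\|q\|\ge\beta-o(1)$, this proves (I).

For the other two claims put

$$\chi_R=R^{-1}\sum_{j=R+1}^{2R}Q_j.$$

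These operators commute with all $Q_j$, and $Q_{2R}\le\chi_R\le Q_R$.

PROOF OF (II). If $R=\lfloor\frac12\log\log n\rfloor$, then $N_R\le n$. So (1.2) provides a sequence $R\to\infty$ along which $T_R/R\to0$. These $R$ are eventually admissible. By (2.2),

$$\chi_Rx_i=(I-B_i)\chi_Rx_{i-1}-[\chi_R,B_i]x_{i-1}+\chi_R\varepsilon_i.$$

Accretivity gives $\|I-B_i\|\le1+K\eta_i^2$. Hence, by Lemma 2.5, for $i\le2^R$,

$$\|\chi_Rx_i\|\le\|\chi_Rx_{i-1}\|+K(\eta_i/R+\delta_i+\eta_i^2).$$

Fix $m\ge l$ and sum over $m<i\le i(R)$. This gives

$$\|Q_{2R}x_{i(R)}\|\le\|Q_Rx_m\|+K\frac{T_R+3}{R}+K\sum_{i>m}(\delta_i+\eta_i^2).$$

Let $R\to\infty$ along the chosen sequence. We have $Q_Rx_m\to0$, because the union of the $V_j$ is dense. By (I), $c\beta\le K\sum_{i>m}(\delta_i+\eta_i^2)$. Letting $m\to\infty$ gives $\beta=0$.

PROOF OF (III). The terms of (3.1) which are not admissible are less than $1/R$ and have a finite sum. So, for any $R_0$, there is a finite set $\mathcal R$ of admissible powers of two, all at least $R_0$, with

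$$Z:=\sum_{R\in\mathcal R}\frac{R^2}{T_R+3}\ge1.$$

We combine these scales with weights proportional to their "conductances", as in the recurrence test of Nash-Williams [10]. Put

$$p_R=\frac{R^2}{Z(T_R+3)},\qquad f_i=\sum_{R\in\mathcal R,\ i(R)\ge i}p_R\chi_R.$$

The $p_R$ have sum $1$, and the intervals $(R,2R]$ are disjoint. Lemma 2.5 therefore applies to $f_i$, with $\lambda=\lambda_i$ given by $\lambda_i^2=\sum_{R\in\mathcal R,\,i(R)\ge i}p_R^2R^{-2}$. Moreover

$$\sum_i\eta_i\lambda_i^2\le\sum_{R\in\mathcal R}p_R^2R^{-2}(T_R+3)=1/Z\le1.$$

By Lemma 2.5, (2.3) and $\sum\delta_i<\infty$, it follows that

$$\sum_{i>l}\langle B_if_ix_{i-1},f_ix_{i-1}\rangle\le K,\tag{3.2}$$

with $K$ independent of $\mathcal R$.

Fix $m\ge l$, and take $R_0$ so large that every $i(R)$ exceeds $m$. Use (2.2), the Schwarz inequality for the positive forms $B_i$, and (3.2). We get

$$\begin{aligned}\sum_{R\in\mathcal R}p_R\{\langle\chi_Rx_{i(R)},x_{i(R)}\rangle-\langle\chi_Rx_m,x_m\rangle\}
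&=\sum_{i>m}\{\langle f_ix_i,x_i\rangle-\langle f_ix_{i-1},x_{i-1}\rangle\}\\
&\le2\sum_{i>m}|\langle B_ix_{i-1},f_ix_{i-1}\rangle|+K\sum_{i>m}\eta_i^2\\
&\le K\Big(\sum_{i>m}D_i\Big)^{1/2}+K\sum_{i>m}\eta_i^2.\end{aligned}$$

By (I), the lower limit of the left side as $R_0\to\infty$ is at least $c^2\beta^2$. Letting $m\to\infty$ gives $\beta=0$. ∎

PROOF OF THEOREMS 3.1(b) AND 3.2(b). Fix $k$ and put $\gamma=1/(48k)$. A *schedule* consists of:

- integers $3\le\nu_0<\nu_1<\cdots$, where the times $\nu_j<n\le\nu_{j+1}$ form *stage $j$*;
- integers $1\le m_j\le4+j^2$, and a label $p_n\in\{1,\dots,m_j\}$ for each $n$ in stage $j$;
- accretive $2\times2$ matrices $M_j(p)$, $1\le p\le m_j$, whose norms are at most a constant $\ell\ge1$.

Apply the matrices $I-a_nM_j(p_n)$ of stage $j$ successively to the vector $(1,0)$. Let $q_j$ be the absolute value of the second coordinate of the result. We require of a schedule that

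$$\log\nu_j\le Ce^{\gamma j},\qquad\inf_J\prod_{j<J}q_j>0.\tag{3.3}$$

The assertions follow from three claims.

(IV) If (1.2) fails, a schedule exists.

(V) If (3.1) fails, there is a schedule whose matrices are orthogonal projections, with $\ell=1$.

(VI) A schedule yields a counterexample of order $k$ with $\|A(y)\|\le2\ell$. Its operators are self-adjoint if the matrices are symmetric.

PROOF OF (IV). There is $c_0>0$ with $t_n\ge c_0\log\log n$ for large $n$. Put $\ell=\max(1,3/(c_0\gamma))$. Choose $\nu_0$ so that this inequality and $\ell a_n\le1$ hold for $n\ge\nu_0$. Take

$$m_j=1,\qquad M_j(1)=\ell\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Then $I-a_nM_j(1)$ is the rotation through $\vartheta_n=\arctan(\ell a_n)$, multiplied by $1/\cos\vartheta_n$. End each stage as soon as its total angle is at least $\pi/2$. The overshoot is less than the last angle, so the dilation in the last step compensates for it and $q_j\ge1$.

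We have $\pi\ell a_n/4\le\vartheta_n\le\pi/4$. The gains of one stage therefore have sum at most $3/\ell\le c_0\gamma$. Hence $c_0\log\log\nu_j\le t_{\nu_0}+c_0\gamma j$, which gives (3.3).

PROOF OF (V). Put $R_j=\lfloor\gamma j/2\rfloor$ and $\mu_h=\sup_{j>h}j/T_{R_j}$. If $R$ is a power of two and $R\le R_j<2R$, then $j<4R/\gamma$. So for $h\ge2/\gamma$,

$$\mu_h\le\sum_{R>\gamma h/4}\frac{4R}{\gamma T_R},$$

where $R$ runs over powers of two. Since (3.1) fails, $\sum\mu_h<\infty$. In particular, $j/T_{R_j}\to0$. Define

$$m_h=4+\min\big(h^2,\lfloor1/(4\mu_h)\rfloor\big).$$

Then $\sum1/m_h<\infty$.

Choose $\nu_0$ with $a_{\nu_0}\le1$. Let stage $j$ consist of $m_j$ consecutive parts, the gains in each part having sum in $[1,2]$. Put $p_n=p$ in the $p$-th part. For $h<j$ we have $m_h\le4+T_{R_j}/(4j)$. Hence, for large $j$,

$$t_{\nu_j}\le t_{\nu_0}+8j+T_{R_j}/2\le T_{R_j}.$$

Thus $\nu_j\le N_{R_j}$ for large $j$, which gives the first part of (3.3).

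We now turn the vector slowly by means of projections, a device familiar from the theory of products of projections (see [7]). Put $\vartheta=\pi/(2m_j)\le\pi/8$. Let $M_j(p)$ project on the line perpendicular to $v_p=(\cos p\vartheta,\sin p\vartheta)$. During the $p$-th part, the component along $v_p$ is unchanged and the perpendicular component is multiplied by a number in $[0,e^{-1}]$.

Note that $e^{-1}\tan2\vartheta\le\tan\vartheta$. So a vector which enters the $p$-th part within angle $2\vartheta$ of $v_p$ leaves it within angle $\vartheta$ of $v_p$, and keeps at least the fraction $\cos2\vartheta$ of its length. By induction on $p$,

$$q_j\ge\{\cos(\pi/m_j)\}^{m_j+1}\ge e^{-C/m_j}.$$

This gives the second part of (3.3).

PROOF OF (VI). *The space and the operators.* Let $r_0\ge12k$ be a large integer, and put

$$s_j=\lfloor r_j/(12k)\rfloor,\qquad r_{j+1}=r_j+s_j.$$

Then $s_j\ge r_j/(24k)$, so $r_j\ge r_0e^{\gamma j}$. For large $r_0$ we have $m_j<2^{s_j-1}$ for all $j$.

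Consider the forest whose vertices at level $j$ form the space $U_j=\mathbb F_2^{r_j}$. The children of $u\in U_j$ are the vertices $(u,w)$, $w\in\mathbb F_2^{s_j}$. Let $H$ have an orthonormal basis $\{e_u\}$ indexed by all vertices.

An *instruction* at level $j$ is a pair $(w,p)\in\mathbb F_2^{s_j}\times\mathbb F_2^{s_j}$, where $p$ is read as an integer in $[0,2^{s_j})$. Extend the list of matrices by putting $M_j(p)=\operatorname{diag}(1,0)$ for $p\ge2^{s_j-1}$, and $M_j(p)=0$ for the remaining $p$, including $p=0$. If $u\in U_j$ has instruction $(w,p)$, attach to $u$ the operator which is $M_j(p)$ in the ordered basis $(e_u,e_{(u,w)})$ and is zero on the orthogonal complement.

An observation is a sequence $Y=(F_j,g_j)_{j\ge0}$, where $F_j$ is a $2s_j\times r_j$ matrix over $\mathbb F_2$ and $g_j\in\mathbb F_2^{2s_j}$. It gives the instruction $F_ju+g_j$ to each $u\in U_j$. Let $A(Y)$ be the sum of all the attached operators.

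The planes attached to the vertices of even level are mutually orthogonal, and so are those of odd level. Hence $\|A(Y)\|\le2\ell$. Every summand is accretive. If $Y$ consists of independent fair bits, each vertex receives $\operatorname{diag}(1,0)$ with probability at least $1/2$. In that case $\mathrm E\langle A(Y)x,x\rangle\ge\|x\|^2/2$.

*The observations.* We use the standard construction of $k$-wise independent bits from linearly independent forms (see [1]). Choose a random ray $u_0\in U_0$, $u_{j+1}=(u_j,w_j)$, with independent fair bits. Let all the matrices $F_{n,h}$ consist of further independent fair bits. Regard the times $n\le\nu_0$ as stage $-1$.

For $n$ in stage $j$, *prescribe* the vectors $g_{n,j-1},g_{n,j},g_{n,j+1}$ so that

$$u_j\text{ has instruction }(w_j,p_n),\qquad u_{j-1}\text{ and }u_{j+1}\text{ have instruction }(0,0).\tag{3.4}$$

Negative levels are ignored here. All other $g_{n,h}$ consist of fresh fair bits.

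Given the matrices, each prescribed bit of $g_{n,h}$ is an affine function of the bits of the ray. Its linear part is a row of $F_{n,h}$ applied to $u_h$, plus possibly one coordinate of $w_h$. Let $\mathcal G$ be the event that, for every choice of $k$ times, the linear parts belonging to these times are linearly independent. This event depends only on the matrices.

Consider a non-empty family of prescribed bits which belongs to at most $k$ times and has highest level $h$. Its times are at most $\nu_{h+2}$, and each time has at most $6s_h$ prescribed bits of level at most $h$. So there are at most

$$(\nu_{h+2}2^{6s_h})^k\le\nu_{h+2}^k2^{r_h/2}$$

such families. The sum of the linear parts of one family vanishes with probability at most $2^{-r_h}$, because it contains a row which is uniform on $\mathbb F_2^{r_h}$ and independent of the other rows. The schedule does not depend on $r_0$. Hence, by (3.3) and $r_h\ge r_0e^{\gamma h}$,

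$$\mathrm P(\mathcal G^c)\le\sum_{h\ge0}\nu_{h+2}^k2^{-r_h/2}\le\tfrac12$$

when $r_0$ is large.

Outside $\mathcal G$, replace all the $g_{n,h}$ by fresh fair bits. Now, whatever the matrices are, the vectors $g_{n,h}$ of any $k$ times are conditionally independent fair bits. Thus each $Y_n=(F_{n,h},g_{n,h})_{h\ge0}$ is a sequence of independent fair bits, and any $k$ of the $Y_n$ are independent.

*The iterates.* Take $X_0=\sum_{u\in U_0}e_u$, and suppose that $\mathcal G$ occurs. We show by induction that $X_{\nu_j}$ vanishes at all strict descendants of $u_j$ and that

$$|\langle X_{\nu_j},e_{u_j}\rangle|=\prod_{h<j}q_h.$$

For $j=0$ this holds because $u_0$ carries the zero operator in stage $-1$.

In stage $j$, by (3.4), the plane of $e_{u_j}$ and $e_{u_{j+1}}$ reduces $A(Y_n)$, and $A(Y_n)$ acts there as $M_j(p_n)$. The closed span of the strict descendants of $u_{j+1}$ also reduces $A(Y_n)$, so the iterates remain zero there. The definition of $q_j$ completes the induction.

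Now $\|\Pi_{m,n}\|\le\prod_s(1+4\ell^2a_s^2)^{1/2}$, which is a finite non-random number. Since $X_{\nu_j}=\Pi_{n,\nu_j}X_n$ for $n\le\nu_j$, (3.3) gives a non-random $c_1>0$ with

$$\mathrm P\big(\inf_n\|X_n\|\ge c_1\big)\ge\tfrac12.\tag{3.5}$$

Finally, take the orthogonal sum of countably many independent copies of this construction, starting the $h$-th copy from $2^{-h}X_0$. Almost surely $\mathcal G$ occurs in some copy, so $\inf_n\|X_n\|>0$ a.s. Each combined observation is again a sequence of fair bits, which we read as a uniform variable on $[0,1]$. ∎

PROOF OF THEOREM 3.3. Put $\bar\Pi_{s,i}=(I-\bar B_i)\cdots(I-\bar B_{s+1})$. From $\|I-\bar B_i\|^2\le1-2\alpha\eta_i+L^2\eta_i^2$ we obtain

$$\|\bar\Pi_{s,i}\|\le Ce^{-\alpha(t_{n_i}-t_{n_s})},\qquad\sum_{i\ge s}\eta_i\|\bar\Pi_{s,i}\|\le C\quad(s\ge1).\tag{3.6}$$

Let $u$ be non-random. By (2.2), a free trajectory satisfies

$$\langle x_i,u\rangle=\langle\bar\Pi_{l,i}v,u\rangle+\sum_{s=l+1}^i\big\{\langle\varepsilon_s,\bar\Pi_{s,i}^*u\rangle-\langle x_{s-1},(B_s-\bar B_s)^*\bar\Pi_{s,i}^*u\rangle\big\}.$$

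By Lemma 2.2(ii), (2.1) and (3.6),

$$\mathrm E\sum_i\eta_i\sum_{s\le i}\|(B_s-\bar B_s)^*\bar\Pi_{s,i}^*u\|\le C\|u\|\sum_s\eta_s^2<\infty.$$

Therefore $\sum\eta_i|\langle x_i,u\rangle|<\infty$ a.s., simultaneously for all free trajectories. Since $\|x_i-x_{i-1}\|\le K\eta_i$, $\eta_i\to0$ and $\sum\eta_i=\infty$, this forces $\langle x_i,u\rangle\to0$. Letting $u$ range over a countable dense set and using Lemma 2.3, we obtain the weak convergence.

Now assume (C1). Put $\psi_m(u)=\limsup_i\|\Pi_{n_m,n_i}u\|$. This is a function of $u$ and of the $Y_n$ with $n>n_m$. For non-random $u$ with $\|u\|\le1$, the identity

$$\Pi_{n_m,n_i}-\bar\Pi_{m,i}=\sum_{s=m+1}^i\Pi_{n_s,n_i}(\Pi_{n_{s-1},n_s}-I+\bar B_s)\bar\Pi_{m,s-1}$$

gives

$$\psi_m(u)\le K\sum_{s>m}\big\{\eta_s^2+\|(B_s-\bar B_s)\bar\Pi_{m,s-1}u\|\big\}.$$

Here $K$ does not depend on $m$ or $u$, and the sum has expectation at most $C\sum_{s>m}\eta_s^2$. Consequently

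$$\sup_{\|u\|\le1}\mathrm P(\psi_m(u)>1/2)\to0\qquad(m\to\infty).\tag{3.7}$$

Fix a free trajectory with non-random $l$ and $v$. For large $m$, let $\hat u_m$ be the normalization of $u_m=\Pi_{n_l,n_m-n_*}v$, with $\hat u_m=0$ if $u_m=0$. Since $a_n\|A_n\|\to0$, we have $\|u_m-x_m\|\to0$ a.s. Also

$$\beta=\psi_m(x_m)\le\|u_m\|\psi_m(\hat u_m)+K\|u_m-x_m\|.$$

So $\{\beta>0\}$ is a.s. contained in the union over $h$ of the events

$$\Omega_h=\{\psi_m(\hat u_m)>1/2\ \text{ for all }m\ge h\}.$$

The vector $\hat u_m$ is $\mathcal F_{n_m-n_*}$-measurable. By (C1), the conditional law of $(Y_n)_{n>n_m}$ given this $\sigma$-field is, for large $m$, within a fixed distance less than $1$ of its unconditional law in total variation. With (3.7), this gives a constant $\phi_1<1$ such that $\mathrm P(\Omega_h\mid\mathcal F_{n_m-n_*})\le\phi_1$ a.s. for large $m$. Lévy's zero–one law yields $\mathrm P(\Omega_h)=0$.

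Hence $\beta=0$ a.s. Let $v$ range over a countable dense set, and use Lemmas 2.2(iii) and 2.3. ∎

REMARKS. (1) Let $a_n=(\log\log n)^\tau/(n\log n)$ for large $n$, where $\tau\ge-1$. Then (1.2) holds exactly when $\tau<0$, and (1.3) holds exactly when $\tau\le1$. Both fail for $a_n=n^{-s}$ with $3/4<s\le1$.

(2) The criteria are unchanged if (C2) is strengthened to $k$-wise independence for a fixed $k$, even with identical distributions and no additive noise. The counterexamples are not claimed to be stationary, and we have not determined the criteria for stationary observations.

(3) In finite dimensions weak and norm convergence coincide, so (C1) is superfluous under (A), (B1)–(B3) and (C2). This agrees with [8] and [12]. The gap in Hilbert space resembles that for products of finitely many projections, which converge weakly [2] but need not converge in norm [7].

## 4. Applications

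I. *Recovery of an unknown function.* Let $\theta\in H$ be unknown, for instance with $H=L^2(S)$. At instant $n$ we observe an operator $W_n=W(Y_n)$ on $H$ and the measurement $Z_n=W_n\theta+\zeta_n$, where $\zeta_n=\zeta(Y_n)$. Call the experiment *regular* if the $Y_n$ are identically distributed and satisfy (C2), and, for some $\alpha>0$,

$$\mathrm E\|W_1\|^4<\infty,\qquad\mathrm E\|W_1^*\zeta_1\|^2<\infty,\qquad\mathrm E[W_1^*\zeta_1]=0,\qquad\mathrm E\|W_1x\|^2\ge\alpha\|x\|^2.$$

The least squares procedure, an infinite-dimensional analogue of that in [13, Section 4, II], is

$$X_n=X_{n-1}-a_nW_n^*(W_nX_{n-1}-Z_n).$$

THEOREM 4.1. *Let $H$ be infinite-dimensional and assume* (A). *Then $\|X_n-\theta\|\to0$ a.s. for every regular experiment and every $X_0$ if and only if* (1.3) *holds.*

PROOF. For sufficiency, apply Theorem 3.2(a) with $A_n=W_n^*W_n$ and $\Gamma_n=-W_n^*\zeta_n$. For necessity, take $W(y)=A(y)^{1/2}$, $\zeta=0$ and $\theta=0$, with $A$ from Theorem 3.2(b). ∎

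II. *Dependence on the dimension in $R^N$.* Consider noise-free problems in $R^N$ with

$$\theta_n=0,\qquad\|X_0\|=1,\qquad0\le A(y)\le2I,\qquad\mathrm EA(Y_n)\ge I/2.\tag{4.1}$$

For independent observations, $\mathrm E\|X_n\|^2\le\prod_{m\le n}(1-a_m+4a_m^2)$, which tends to zero uniformly in $N$. For $k$-wise independent observations each problem still converges, by Theorem 3.3, but the uniformity can be lost.

THEOREM 4.2. *Assume* (A) *and that* (1.3) *fails, as it does for $a_n=1/n$. For every $k\ge2$ there is $c>0$ with the following property. For every $n$ there are a dimension $N$ and a problem* (4.1), *with $k$-wise independent, identically distributed observations, such that $\mathrm P(\|X_n\|\ge c)\ge1/2$.*

PROOF. Use one copy of the construction in (V) and (VI), with $X_0$ normalized. Each step raises the level of the support by at most one. Hence $X_0,\dots,X_n$ are unchanged when $A(y)$ is compressed to the finite-dimensional span of the levels $0,\dots,n$. The compression satisfies (4.1), and (3.5) applies. ∎

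## References

[1] ALON, N., BABAI, L. and ITAI, A.: *A fast and simple randomized parallel algorithm for the maximal independent set problem*, J. Algorithms, **7** (1986), 567–583.

[2] AMEMIYA, I. and ANDO, T.: *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), **26** (1965), 239–244.

[3] CYCON, H. L., FROESE, R. G., KIRSCH, W. and SIMON, B.: Schrödinger Operators, Springer, 1987.

[4] ETEMADI, N.: *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, **55** (1981), 119–122.

[5] GYÖRFI, L.: *Stochastic approximation from ergodic sample for linear regression*, Z. Wahrsch. Verw. Gebiete, **54** (1980), 47–55.

[6] IBRAGIMOV, I. A.: *Some limit theorems for stationary processes*, Theory Probab. Appl., **7** (1962), 349–382.

[7] KOPECKÁ, E. and PASZKIEWICZ, A.: *Strange products of projections*, Israel J. Math., **219** (2017), 271–286.

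[8] KOURITZIN, M. A.: *On the convergence of linear stochastic approximation procedures*, IEEE Trans. Inform. Theory, **42** (1996), 1305–1309.

[9] KOURITZIN, M. A. and SADEGHI, S.: *Convergence rates and decoupling in linear stochastic approximation algorithms*, arXiv:1501.02414.

[10] NASH-WILLIAMS, C. St. J. A.: *Random walk and electric currents in networks*, Proc. Cambridge Philos. Soc., **55** (1959), 181–194.

[11] ROBBINS, H. and MONRO, S.: *A stochastic approximation method*, Ann. Math. Stat., **22** (1951), 400–407.

[12] WALK, H. and ZSIDÓ, L.: *Convergence of the Robbins–Monro method for linear problems in a Banach space*, J. Math. Anal. Appl., **139** (1989), 152–177.

[13] WATANABE, M.: *An almost sure convergence theorem in a stochastic approximation method with dependent random variables*, Bull. Math. Stat., **18**, No. 3–4 (1979), 95–112.

[14] ZHANG, X., LI, T., CHEN, Y. and LONG, Q.: *Decentralized online learning for random inverse problems over graphs*, arXiv:2303.11789.
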